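# The Maximal Dynamical Extension of the Trace Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diamond distance is the smallest extension of the trace distance to channels that is monotone under superchannels. We determine the largest one, which is the least trace distance between two program states that make one processor implement the two channels exactly. For any two finite-dimensional quantum channels, an optimal program consists of a classical flag and one qubit. A semidefinite program with $n$ blocks finds a program of dimension $2n$ that is optimal up to $4/n^2$, whatever the size of the channels, and this order of accuracy is best possible for that dimension. For channels with classical input and quantum output, we find in closed form the supremum $f(\delta)$ of all extensions at diamond distance $\delta$. It behaves as $\frac12\delta\ln\frac1\delta$ for small $\delta$, and equals $1-(1-\delta)^{3/2}(1+\delta)^{-1/2}$ for $\delta\ge1/\sqrt2$. On these channels the extension is therefore unique up to a logarithmic factor, which is already needed for qutrit outputs.

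## I. Introduction

A device that implements one of two channels can be examined in two ways. An agent may feed it an input and measure the output, or open it and measure the state that tells it which channel to implement. The first agent's advantage is the diamond distance between the channels [3]. The second agent's advantage depends on how the device was built. A designer who wants to conceal the choice will look for two internal states that are as close as possible and still produce both channels exactly.

Gour [1], building on [2], showed that these two viewpoints give the smallest and the largest extension of any state divergence to channels. He proved uniqueness theorems for the Kullback–Leibler divergence on classical channels and for the max relative entropy, and he identified the diamond distance as the minimal extension of the trace distance. This suggests a question: *what is the maximal extension of the trace distance, and how far can it be from the diamond distance?*

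Two extreme cases are simple. For classical channels the two extensions agree, by the coupling lemma. For distinct unitary channels the maximal extension equals one however close they are, by the no-programming theorem [4]. Between them lie the channels with classical input and quantum output. There, Uhlmann's theorem and the Fuchs–van de Graaf inequality [5] bound the maximal extension by $\sqrt{\delta(2-\delta)}$ at diamond distance $\delta$. We know of no better bound in the literature. Nor do we know of a method for computing the maximal extension, whose definition involves programs of unbounded dimension.

The closest earlier work concerns *classical* programs. Matsumoto introduced the maximal extension of the total variation distance to quantum states [6]. It was recently developed as an error measure for states and channels [7], and uniqueness in the state domain is studied in [8]. That quantity equals one on any two distinct pure states, so it does not extend the trace distance. Quantum programs have been analyzed through their overlaps [9] and their Fisher information [10].

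In this paper we give a formula for the maximal extension on all quantum channels, and a semidefinite program that approximates it uniformly in the dimension. Our main result is the exact worst-case gap on classical-quantum channels, which replaces the square root above by $\frac12\delta\ln\frac1\delta+O(\delta)$. Both results rest on a decomposition of any two states into pairs of vectors at no cost in trace distance. Related decompositions were studied by Uhlmann for the fidelity [11], and by Beatty and Stilck França for vectors of equal norms [12].

Section II fixes the notation. Sections III and IV state the results, and Section V discusses their consequences. The proofs are collected in the Supplemental Material.

## II. Preliminaries

### A. Notations

All systems are finite dimensional. We write $\mathfrak D(A)$ for the density matrices on $A$, and $\mathrm{CPTP}(A\to B)$ for the channels from $A$ to $B$. The Choi matrix of a map is $J_{\mathcal N}=\sum_{j,k}|j\rangle\langle k|\otimes\mathcal N(|j\rangle\langle k|)$. The trace distance and the fidelity are
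$$T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1 .$$
A *classical-quantum* (cq) channel $\mathcal M\in\mathrm{CPTP}(X\to B)$ reads a letter $x$ and outputs a state $\mathcal M(x)$. For $v\in[0,1]$ we set
$$s(v)=\sqrt{v(2-v)},\qquad g(v)=\sqrt{\frac v{2-v}},$$
so that $s(v)g(v)=v$.

### B. Optimal Extensions

A pair $\rho,\sigma\in\mathfrak D(R)$ is a *program* for $\mathcal M,\mathcal N\in\mathrm{CPTP}(A\to B)$ if some processor $\mathcal E\in\mathrm{CPTP}(RA\to B)$ satisfies
$$\mathcal E(\rho\otimes\cdot)=\mathcal M,\qquad \mathcal E(\sigma\otimes\cdot)=\mathcal N .$$
The minimal and maximal extensions of $T$ are
$$\underline T(\mathcal M,\mathcal N)=\tfrac12\|\mathcal M-\mathcal N\|_\diamond,\qquad \overline T(\mathcal M,\mathcal N)=\inf T(\rho,\sigma),$$
where the infimum runs over programs of all dimensions.

A *channel divergence* is a function of two channels that does not increase under superchannels. By Corollary 1 of [1], $\underline T$ and $\overline T$ are channel divergences that reduce to $T$ on quantum states, and every other such divergence lies between them. For cq channels, $\underline T(\mathcal M,\mathcal N)=\max_xT(\mathcal M(x),\mathcal N(x))$.

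### C. Relative Majorization and Flagged Pairs

We write $(\rho,\sigma)\succ(\rho',\sigma')$ if one channel maps $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. Two pairs are *equivalent* if each majorizes the other. A pair that majorizes a program is again a program. For cq channels, $(\rho,\sigma)$ is a program exactly when
$$(\rho,\sigma)\succ(\mathcal M(x),\mathcal N(x))\quad\text{for all }x. \tag{1}$$

A pair of unit vectors $(a,b)$ majorizes any pair $(a',b')$ with $|\langle a|b\rangle|\le|\langle a'|b'\rangle|$. Indeed, $a\mapsto a'\otimes e$ and $b\mapsto b'\otimes e'$ define an isometry for suitable unit vectors $e,e'$.

**Definition 1.** A *flagged pair* is a pair of states
$$\rho=\sum_i|i\rangle\langle i|\otimes|a_i\rangle\langle a_i|,\qquad \sigma=\sum_i|i\rangle\langle i|\otimes|b_i\rangle\langle b_i|,$$
where the vectors $a_i,b_i$ are unnormalized and not both zero. It is *balanced* if $\|a_i\|=\|b_i\|$ for all $i$. We choose phases so that $\gamma_i=\langle a_i|b_i\rangle\ge0$, and put
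$$w_i=\tfrac12(\|a_i\|^2+\|b_i\|^2),\qquad u_i=1-\gamma_i/w_i .$$
The *profile* of the pair is
$$\Psi(v)=\sum_iw_i\min\{u_i,v\},\qquad v\in[0,1].$$

Up to equivalence, all the vectors can be taken in $\mathbb C^2$. The large-sample order on flagged pairs was studied in [13]; we need only single-copy comparisons.

Since $s''=-s^{-3}$ and $s(0)=s'(1)=0$, we have $s(u)=\int_0^1\min\{u,v\}\,s(v)^{-3}dv$. A flagged pair therefore has trace distance
$$T(\rho,\sigma)=\sum_i\sqrt{w_i^2-\gamma_i^2}=\sum_iw_i\,s(u_i)=\mathcal I[\Psi],\qquad \mathcal I[\Psi]:=\int_0^1\frac{\Psi(v)}{s(v)^3}\,dv. \tag{2}$$

## III. The Maximal Extension to Quantum Channels

### A. A General Formula

Let $\mathfrak C$ be the cone of block matrices
$$\Omega=\begin{pmatrix}P&Y\\Y^\dagger&Q\end{pmatrix}\ge0\quad\text{with}\quad \mathrm{Tr}_B\,\Omega=\begin{pmatrix}\alpha&\gamma\\\gamma&\beta\end{pmatrix}\otimes I^A ,$$
where $P,Q,Y$ act on $AB$ and $\alpha,\beta,\gamma$ are real. With $w=(\alpha+\beta)/2$ and $t>0$, define
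$$\tau(\Omega)=\sqrt{w^2-\gamma^2},\qquad \ell_t(\Omega)=\frac{w-\gamma}{2t}+\frac{(w+\gamma)t}2 .$$
A finite family $\{\Omega_i\}\subset\mathfrak C$ is a *decomposition* of $(\mathcal M,\mathcal N)$ if $\sum_iP_i=J_{\mathcal M}$ and $\sum_iQ_i=J_{\mathcal N}$.

**Theorem 1.** *Let $\mathcal M,\mathcal N\in\mathrm{CPTP}(A\to B)$.*

1. *The infimum defining $\overline T$ is attained by a flagged pair, and*
$$\overline T(\mathcal M,\mathcal N)=\min\sum_i\tau(\Omega_i),$$
*where the minimum is over all decompositions.*
2. *For $n\ge1$ let $t_j=(j/n)^2$. Let $S_n$ be the minimum of $\sum_{j=1}^n\ell_{t_j}(\Omega_j)$ over decompositions with $n$ members. Then*
$$S_n-\frac4{n^2}\le\overline T(\mathcal M,\mathcal N)\le S_n,$$
*and there is a program of dimension $2n$ with trace distance at most $S_n$.*

*Remark.* The function $\ell_t$ is linear, so $S_n$ is a semidefinite program. Neither the error nor the dimension of the program depends on $|A|$ or $|B|$. The channels are always implemented exactly; the error concerns only the optimality of the program.

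### B. Unitary Channels

Recall that $2^{-D_{\max}(\mathcal M\|\mathcal N)}$ is the largest $\lambda$ for which $\mathcal N-\lambda\mathcal M$ is completely positive.

**Theorem 2.** *For a unitary channel $\mathcal U$ and any channel $\mathcal N$ on the same system,*
$$\overline T(\mathcal U,\mathcal N)=1-2^{-D_{\max}(\mathcal U\|\mathcal N)} .$$

*Remark.* This is a quantitative form of the no-programming argument [4, 9], and it parallels the formula for isometries in [1]. It gives $\overline T=1$ for distinct unitary channels. A nontrivial bound on $\overline T$ in terms of $\underline T$ thus requires a restriction on the channels.

## IV. The Maximal Extension to Classical-Quantum Channels

### A. A Closed Formula

There are two elementary situations in which cq channels at diamond distance $\delta$ have $\overline T=\delta$.

* If $\mathcal M(x)$ and $\mathcal N(x)$ commute for every $x$, the coupling lemma shows that the *erasure pair* $(\delta,0,1-\delta)$, $(0,\delta,1-\delta)$ is a program.
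* If all outputs are pure, two pure states at distance $\delta$ form a program.

The next theorem treats a class of outputs that contains both pure pairs and erasure pairs. Profiles play the role that Lorenz curves play in the construction for classical channels in [1].

**Theorem 3 (Closed Formula).** *Let $\mathcal M,\mathcal N$ be cq channels such that each pair $(\mathcal M(x),\mathcal N(x))$ is equivalent to a balanced pair, with profile $\Psi_x$. Let $\Psi_*$ be the least concave majorant of $\max_x\Psi_x$ on $[0,1]$. Then*
$$\overline T(\mathcal M,\mathcal N)=\mathcal I[\Psi_*].$$

As an example, take two inputs. The first yields two pure states at distance $\delta$, and the second yields the erasure pair. Their profiles are $\min\{v_\delta,v\}$ and $\delta v$, where
$$v_\delta=1-\sqrt{1-\delta^2}.$$
The graph of $\Psi_*$ has vertices $(0,0)$, $(v_\delta,v_\delta)$ and $(1,\delta)$. This gives
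$$\overline T(\mathcal M,\mathcal N)=1-\frac{(1-\delta)^{3/2}}{(1+\delta)^{1/2}}, \tag{3}$$
which exceeds $\delta$ whenever $0<\delta<1$. One input of each elementary kind is thus enough to destroy uniqueness.

### B. Optimal Comparison with the Diamond Distance

Put $\theta=\delta/(1+\sqrt{1-\delta^2})$. Define $f(0)=0$ and
$$f(\delta)=\begin{cases}\delta\left(\dfrac12\ln\dfrac{\sqrt2-1}{\theta}+\dfrac{\theta^2+14\sqrt2-15}{4}\right),&0<\delta\le\frac1{\sqrt2},\\[3mm] 1-\dfrac{(1-\delta)^{3/2}}{(1+\delta)^{1/2}},&\frac1{\sqrt2}\le\delta\le1.\end{cases} \tag{4}$$

**Theorem 4 (Main Result).** *Let $\mathbb D$ be a channel divergence that reduces to the trace distance on quantum states. For all cq channels with $\frac12\|\mathcal M-\mathcal N\|_\diamond=\delta$,*
$$\delta\le\mathbb D(\mathcal M\|\mathcal N)\le f(\delta).$$
*Both bounds are optimal for every $\delta$. The lower bound is attained by $\underline T$. The supremum of $\overline T$ over such channels with $|B|=3$ equals $f(\delta)$, and for $\delta\ge1/\sqrt2$ it is attained with two inputs.*

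*Remark.* As $\delta\to0$,
$$f(\delta)=\tfrac12\,\delta\ln\tfrac1\delta+(1.1056\ldots)\,\delta+O(\delta^3).$$
For instance, $f(0.01)\approx0.034$, whereas the fidelity bound of the Introduction gives $0.141$.

The theorem has a counterpart that mentions only states. Classically, the erasure pair majorizes all pairs at distance at most $\delta$, and it has distance $\delta$ itself. The quantum analogue must be more distinguishable.

**Corollary 1.** *For every $\delta\in[0,1]$ and $\varepsilon>0$ there is a pair of states with trace distance at most $f(\delta)+\varepsilon$ that majorizes every pair, in every dimension, with trace distance at most $\delta$. No pair with trace distance below $f(\delta)$ has this property.*

### C. The Number of Inputs and the Size of the Program

The obvious program for two cq channels stores all their outputs, as $\bigotimes_x\mathcal M(x)$ and $\bigotimes_x\mathcal N(x)$. It gives $\overline T\le|X|\,\underline T$. Although the factor $|X|$ is unnecessary for classical channels, it cannot be reduced for quantum outputs.

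**Theorem 5.**

1. *For each $m\ge1$, the supremum of $\overline T/\underline T$ over pairs of distinct cq channels with $|X|=m$ and $|B|=3$ equals $m$.*
2. *There is a constant $c>0$ with the following property. For every $d\ge2$ there are cq channels with $|B|=3$ for which every program of dimension at most $d$ has trace distance at least $\overline T(\mathcal M,\mathcal N)+c/d^2$.*

*Remark.* By Theorems 1 and 5, the program dimension needed in the worst case to come within $\varepsilon$ of $\overline T$ is $\Theta(\varepsilon^{-1/2})$.

## V. Outlook

### A. Some Consequences

Suppose that one query identifies one of two equally likely cq channels with optimal error probability $p\le\sin^2(\pi/8)$. By Theorem 4, the device can be built so that an agent who opens it still errs with probability at least $p^{3/2}/\sqrt{1-p}$. No larger guarantee holds in general. For classical channels the guarantee is $p$ itself.

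The gap between $\underline T$ and $\overline T$ is possible only because divergences need not obey the triangle inequality. We include the short argument for context and claim no novelty for it (cf. [8]). If $\underline T(\mathcal M,\mathcal N)=\delta$, the semidefinite program for the diamond norm [14] provides channels $\mathcal F,\mathcal G$ with $\mathcal M-\mathcal N=\delta(\mathcal F-\mathcal G)$. For $0<\eta<1$ put
$$\mathcal N_t=(1-\eta)\big((1-t)\mathcal N+t\mathcal M\big)+\eta\,\mathcal G .$$
For $h\le\eta$, the channel $\mathcal N_{t+h}$ arises from $\mathcal N_t$ by replacing $\mathcal G$ with $\mathcal F$ with probability $(1-\eta)h\delta$. An erasure program then gives $\overline T(\mathcal N_{t+h},\mathcal N_t)\le h\delta$. Likewise $\overline T(\mathcal M,\mathcal N_1)$ and $\overline T(\mathcal N_0,\mathcal N)$ are at most $\eta$. An extension that obeys the triangle inequality is therefore at most $\delta+2\eta$ for every $\eta$, and so equals $\underline T$.

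### B. Conclusions

We have computed the maximal extension of the trace distance and compared it with the minimal one. The two agree on classical channels, and neither is determined by the other on general quantum channels. On cq channels their worst-case separation is exactly the function (4).

Two questions remain open. The first is the analogue of $f$ for unequal priors, which would bear on the maximal extension of the hypothesis testing divergence. The second is whether the single-copy maximal extension of the Umegaki relative entropy can be approximated with programs of bounded size. Our method does not apply there, because a flagged pair that does not commute has infinite relative entropy.

## Supplemental Material

### Proof of Theorem 1

We use the theorem of Fuchs and Caves [15]: for positive semidefinite matrices $G,G'$ there is an orthonormal basis $\{e_i\}$ such that
$$\sum_i\sqrt{\langle e_i|G|e_i\rangle\langle e_i|G'|e_i\rangle}=F(G,G'). \tag{5}$$
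The singular case follows from the positive definite case by continuity and compactness of the unitary group.

**Lemma 1.** *Every pair $\rho,\sigma\in\mathfrak D(R)$ is majorized by a flagged pair that has at most $2|R|$ flags and the same trace distance.*

*Proof.* Define $W:R\oplus R\to R$ by $W(y,z)=\sqrt\rho\,y+\sqrt\sigma\,z$. Let $Z=I\oplus(-I)$ and $G=W^\dagger W$. Then $WZW^\dagger=\rho-\sigma$, and the polar decomposition of $W$ gives
$$\|\rho-\sigma\|_1=\|\sqrt GZ\sqrt G\|_1=F(G,ZGZ).$$
Choose a basis $e_i=(y_i,z_i)$ satisfying (5) with $G'=ZGZ$. Set $a_i=\sqrt\rho\,y_i$ and $b_i=\sqrt\sigma\,z_i$. By completeness of the basis,
$$\sum_i|a_i\rangle\langle a_i|=\rho,\qquad\sum_i|b_i\rangle\langle b_i|=\sigma .$$
The flagged pair built from these vectors thus majorizes $(\rho,\sigma)$, by discarding the flag.

The operator $|a\rangle\langle a|-|b\rangle\langle b|$ is the Hermitian part of $|a+b\rangle\langle a-b|$. Since $a_i+b_i=We_i$ and $a_i-b_i=WZe_i$,
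$$\sum_i\big\||a_i\rangle\langle a_i|-|b_i\rangle\langle b_i|\big\|_1\le\sum_i\|We_i\|\,\|WZe_i\|=F(G,ZGZ)=\|\rho-\sigma\|_1 .$$
The opposite inequality is data processing. ∎

*Proof of Theorem 1.* By Lemma 1, the infimum defining $\overline T$ may be restricted to flagged programs.

*From programs to decompositions.* Consider a flagged program with processor $\mathcal E$. Define $V_i$ on $\mathbb C^2$ by $V_i|0\rangle=|i\rangle|a_i\rangle$ and $V_i|1\rangle=|i\rangle|b_i\rangle$. Let $\Omega_i$ be the Choi matrix of the completely positive map
$$\omega\mapsto\mathcal E\big((V_i\otimes I^A)\,\omega\,(V_i\otimes I^A)^\dagger\big).$$
Because $\mathcal E$ preserves the trace, $\mathrm{Tr}_B\Omega_i=\Gamma_i\otimes I^A$, where $\Gamma_i$ is the real Gram matrix of $a_i,b_i$. The diagonal blocks of the $\Omega_i$ sum to $J_{\mathcal M}$ and $J_{\mathcal N}$. Hence $\{\Omega_i\}$ is a decomposition, and by (2) the program has trace distance $\sum_i\tau(\Omega_i)$.

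*From decompositions to programs.* Let $\{\Omega_i\}_{i=1}^k$ be a decomposition, with $\mathrm{Tr}_B\Omega_i=\Gamma_i\otimes I^A$. Let $\Pi_i$ project onto the support of $\Gamma_i$. Then $\Omega_i$ is supported on the range of $\Pi_i\otimes I^{AB}$. With inverses taken on the support,
$$\Gamma_i^{-1/2}\,\Omega_i\,\Gamma_i^{-1/2}+(I-\Pi_i)\otimes I^{AB}/|B|$$
is the Choi matrix of a channel $\mathcal E_i$ from $\mathbb C^2\otimes A$ to $B$.

Take the real vectors $a_i=\Gamma_i^{1/2}|0\rangle$ and $b_i=\Gamma_i^{1/2}|1\rangle$. The maps $\mathcal E_i(|a_i\rangle\langle a_i|\otimes\cdot)$ and $\mathcal E_i(|b_i\rangle\langle b_i|\otimes\cdot)$ have Choi matrices $P_i$ and $Q_i$. The corresponding flagged pair is therefore a program, whose processor reads $i$ and applies $\mathcal E_i$. It has dimension $2k$ and trace distance $\sum_i\tau(\Omega_i)$.

*Attainment.* Every decomposition has $\sum_iw_i=1$, and $\tau$ is positively homogeneous. Thus $\overline T$ is the infimum of those $r$ for which $(J_{\mathcal M},J_{\mathcal N},r)$ lies in the convex hull of
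$$\{(P,Q,\tau(\Omega)):\Omega\in\mathfrak C,\ w=1\}.$$
This set is compact, and so is its convex hull. This proves part 1.

*Discretization.* The arithmetic–geometric mean inequality gives $\tau\le\ell_t$. An optimal solution for $S_n$ therefore yields a program of dimension $2n$ with trace distance at most $S_n$.

Conversely, take an optimal decomposition with nonzero members and $\gamma_i\ge0$. Put $r_i=\sqrt{(w_i-\gamma_i)/(w_i+\gamma_i)}\in[0,1]$. Choose $j=j(i)\ge1$ with $t_{j-1}\le r_i\le t_j$, where $t_0=0$. Then
$$\ell_{t_j}(\Omega_i)-\tau(\Omega_i)=\frac{w_i+\gamma_i}2\cdot\frac{(t_j-r_i)^2}{t_j}\le w_i\frac{(2j-1)^2}{j^2n^2}\le\frac{4w_i}{n^2}.$$
Add together the members that have the same $j(i)$. Since $\ell_{t_j}$ is linear, the resulting decomposition shows that $S_n\le\overline T+4/n^2$. ∎

### Proof of Theorem 2

Let $\lambda=2^{-D_{\max}(\mathcal U\|\mathcal N)}$. Then $\mathcal N=\lambda\,\mathcal U+(1-\lambda)\mathcal N'$ for some channel $\mathcal N'$. The distributions $(1,0)$ and $(\lambda,1-\lambda)$ form a program, so $\overline T\le1-\lambda$.

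Conversely, let $(\rho,\sigma)$ be a program whose processor $\mathcal E$ has Kraus operators $K_k$. Let $\Pi$ project onto the support of $\rho$, and let $U$ be the unitary implementing $\mathcal U$. Write $K_k^\phi=K_k(|\phi\rangle\otimes I)$, so that
$$\sum_k(K_k^\psi)^\dagger K_k^\phi=\langle\psi|\phi\rangle I .$$
Take a unit vector $\phi$ with $\Pi\phi\ne0$, and put $\psi=\Pi\phi/\|\Pi\phi\|$. The channel $\mathcal E(|\psi\rangle\langle\psi|\otimes\cdot)$ is dominated by a multiple of $\mathcal U$. Hence $K_k^\psi=c_kU$ with $\sum_k|c_k|^2=1$, and therefore
$$\sum_k\bar c_kK_k^\phi=\|\Pi\phi\|\,U .$$
It follows that $\mathcal E(|\phi\rangle\langle\phi|\otimes\cdot)-\|\Pi\phi\|^2\,\mathcal U$ is completely positive. This is also true when $\Pi\phi=0$. Averaging over the eigenvectors of $\sigma$ gives $\mathrm{Tr}[\Pi\sigma]\le\lambda$. Thus $T(\rho,\sigma)\ge\mathrm{Tr}[\Pi(\rho-\sigma)]\ge1-\lambda$. ∎

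### Proof of Theorem 3

Let $\mathfrak P$ be the set of concave, nondecreasing, piecewise linear functions on $[0,1]$ with $0\le\Psi(v)\le v$. Every profile belongs to $\mathfrak P$. Conversely, every $\Psi\in\mathfrak P$ is the profile of a balanced pair. To see this, choose the $(w_i,u_i)$ so that $\sum_{i:u_i>v}w_i$ is the right derivative of $\Psi$ at $v$, and place the remaining weight at $u=0$.

We use Strassen's theorem [16] in the following form. Suppose that two finitely supported random variables satisfy $\mathbb E\,h(u)\ge\mathbb E\,h(u')$ for all concave nondecreasing $h$. Then they have a coupling with $\mathbb E[u'\,|\,u]\le u$.

**Lemma 2.** *Let $(\rho,\sigma)$ be a flagged pair with profile $\Psi$, and let $(\rho',\sigma')$ be a balanced pair with profile $\Psi'$. If $(\rho,\sigma)\succ(\rho',\sigma')$, then $\Psi\ge\Psi'$. The converse holds if $(\rho,\sigma)$ is also balanced.*

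*Proof.* In this proof, primes refer to the second pair. Let $\Lambda$ be a channel that performs the conversion. We may assume that it ends by dephasing the output flag. The image of $|i\rangle\langle i|\otimes|a_i\rangle\langle a_i|$ is then block diagonal and at most $\rho'$. It therefore equals
$$\sum_jx_{ij}\,|j\rangle\langle j|\otimes|a_j'\rangle\langle a_j'|,\qquad x_{ij}\ge0,\quad\sum_ix_{ij}=1 .$$
Define $y_{ij}$ in the same way from $b_i$ and $b'_j$. Put $\pi_{ij}=w_j'(x_{ij}+y_{ij})/2$, so that $\sum_i\pi_{ij}=w_j'$. Since $\Lambda$ preserves the trace and the target is balanced, also $\sum_j\pi_{ij}=w_i$.

Monotonicity of the fidelity gives
$$\gamma_i\le\sum_j\sqrt{x_{ij}y_{ij}}\,\gamma_j'\le\sum_j\pi_{ij}(1-u_j').$$
Equivalently,
$$\sum_j\pi_{ij}u_j'\le w_iu_i\quad\text{for all }i. \tag{6}$$
Hence $\sum_j\pi_{ij}\min\{u_j',v\}\le w_i\min\{u_i,v\}$. Summing over $i$ yields $\Psi'\le\Psi$.

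For the converse, suppose that both pairs are balanced and $\Psi\ge\Psi'$. On a finite subset of $[0,1]$, a concave nondecreasing function agrees with a constant plus a nonnegative combination of the functions $\min\{\cdot,v\}$. Strassen's theorem thus provides a coupling $\pi$ of $(w_i)$ and $(w'_j)$ that satisfies (6).

Let hats denote normalized vectors. By (6), the unit vectors
$$\sum_j\sqrt{\pi_{ij}/w_i}\;|j\rangle|\hat a_j'\rangle,\qquad\sum_j\sqrt{\pi_{ij}/w_i}\;|j\rangle|\hat b_j'\rangle$$
have overlap at least $1-u_i=\langle\hat a_i|\hat b_i\rangle$. They can therefore be obtained from $(\hat a_i,\hat b_i)$ by a channel. Reading $i$, applying this channel and dephasing $j$ converts $(\rho,\sigma)$ into $(\rho',\sigma')$. ∎

*Proof of Theorem 3.* By Lemma 1 it suffices to consider flagged programs. By (1) and Lemma 2, the profile $\Psi$ of such a program dominates every $\Psi_x$. It is concave, so $\Psi\ge\Psi_*$. Equation (2) gives $\overline T\ge\mathcal I[\Psi_*]$.

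On the other hand, $\Psi_*\in\mathfrak P$, so it is the profile of a balanced pair. This pair is a program by Lemma 2, and its trace distance is $\mathcal I[\Psi_*]$. ∎

### Proof of Theorem 4

The pair produced by Lemma 1 need not be balanced. The next lemma balances it while controlling its whole profile.

**Lemma 3.** *Every pair of states $(\rho,\sigma)$ is majorized by a balanced pair whose profile satisfies*
$$\Psi(v)\le\min\{v,\;T(\rho,\sigma)\,g(v)\}\quad\text{for all }v\in[0,1].$$

*Proof.* By Lemma 1 we may assume that $(\rho,\sigma)$ is flagged. Write the squared norms of the longer and the shorter vector at flag $i$ as $w_i(1+\xi_i)$ and $w_i(1-\xi_i)$. Let $1-z_i$ be the overlap of the normalized vectors, with $z_i=1$ if one vector vanishes. Then $\gamma_i^2=w_i^2(1-\xi_i^2)(1-z_i)^2$, so (2) reads
$$T(\rho,\sigma)=\sum_iw_i\vartheta_i,\qquad\vartheta_i^2=\xi_i^2+(1-\xi_i^2)\,s(z_i)^2 .$$

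At each flag, shorten the longer vector to the length of the other. This removes positive operators $\rho_0$ from $\rho$ and $\sigma_0$ from $\sigma$. The remaining parts have equal traces, so
$$\mathrm{Tr}\rho_0=\mathrm{Tr}\sigma_0=\sum_iw_i\xi_i .$$
Add one new flag carrying two orthogonal vectors with this squared norm. Orthogonal vectors can be converted into $\rho_0$ and $\sigma_0$. The resulting balanced pair therefore majorizes $(\rho,\sigma)$. Its profile is
$$\Psi(v)=\sum_iw_i\big[(1-\xi_i)\min\{z_i,v\}+\xi_iv\big].$$

Clearly $\Psi(v)\le v$. It remains to prove, for each flag and $v>0$, that
$$\frac{(1-\xi)\min\{z,v\}+\xi v}{g(v)}\le\vartheta. \tag{7}$$
Put $r=s(z)$ and $y=s(v)$, and note that $r\le\vartheta$. If $v\le z$, the left side of (7) equals $y$, and $y\le r$.

If $v>z$, then $r\le y\le1$ and $z/g(v)=z(2-v)/y\le r^2/y$. The left side of (7) is then at most
$$(1-\xi)\,r^2/y+\xi y .$$
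For $r=0$ this is at most $\xi=\vartheta$. For $r>0$ it is convex in $y$, so it suffices to check the two endpoints. At $y=r$ it equals $r\le\vartheta$. At $y=1$ its square is
$$\xi^2+(1-\xi)r^2\big[2\xi+(1-\xi)r^2\big]\le\xi^2+(1-\xi^2)r^2=\vartheta^2 .$$
This proves (7). ∎

Let $\Psi_\delta$ denote the least concave majorant of $\min\{v,\delta g(v)\}$ on $[0,1]$.

**Lemma 4.** $\mathcal I[\Psi_\delta]=f(\delta)$.

*Proof.* The cases $\delta=0,1$ are immediate, so let $0<\delta<1$. Since $s(v_\delta)=\delta$, the minimum equals $v$ on $[0,v_\delta]$ and $\delta g(v)$ on $[v_\delta,1]$.

We have $g''=g'\cdot(2v-1)/s^2$ with $g'>0$, so $g$ is strictly concave on $(0,1/2)$. In the variable $t=g(v)$,
$$1-v=\frac{1-t^2}{1+t^2},\qquad s'(v)=\frac{1-t^2}{2t},\qquad\frac{1-g(v)}{1-v}=\frac{1+t^2}{1+t}.$$
The last expression is the slope of the chord from $(v,g(v))$ to $(1,1)$. It decreases until $t=\sqrt2-1$ and increases afterwards. Its minimum is $2(\sqrt2-1)$, reached at $v_*=1-1/\sqrt2<1/2$, where the chord is tangent to $g$.

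Integration by parts gives $\mathcal I[\Psi_\delta]=\int_0^1s'(v)\,d\Psi_\delta(v)$.

Suppose $\delta\le1/\sqrt2$, so that $v_\delta\le v_*$. Then $\Psi_\delta$ equals $v$ on $[0,v_\delta]$, equals $\delta g$ on $[v_\delta,v_*]$, and follows the tangent chord on $[v_*,1]$. Since $g(v_\delta)=\theta$,
$$\mathcal I[\Psi_\delta]=\delta+\delta\int_\theta^{\sqrt2-1}\frac{1-t^2}{2t}\,dt+2\delta(\sqrt2-1)\Big(1-\frac1{\sqrt2}\Big).$$
This is the first line of (4).

Suppose $\delta\ge1/\sqrt2$, so that $v_\delta\ge v_*$. Then $\Psi_\delta$ equals $v$ on $[0,v_\delta]$, and follows the chord from $(v_\delta,v_\delta)$ to $(1,\delta)$ afterwards. That chord has slope $q=1-\sqrt{(1-\delta)/(1+\delta)}$. Hence $\mathcal I[\Psi_\delta]=\delta+q(1-\delta)$, which is the second line of (4). ∎

The last computation also gives (3), for every $\delta$.

*Proof of Theorem 4.* Since $\underline T\le\mathbb D\le\overline T$, only the statements about $\overline T$ need proof. We may assume $\delta>0$.

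*Upper bound.* Apply Lemma 3 to each pair $(\mathcal M(x),\mathcal N(x))$. This gives balanced pairs with profiles $\Psi_x\le\Psi_\delta$. The least concave majorant $\Psi_*$ of $\max_x\Psi_x$ lies in $\mathfrak P$ and is at most $\Psi_\delta$. By Lemma 2, a balanced pair with profile $\Psi_*$ majorizes all these balanced pairs, so it is a program. Therefore
$$\overline T(\mathcal M,\mathcal N)\le\mathcal I[\Psi_*]\le\mathcal I[\Psi_\delta]=f(\delta).$$

*Optimality.* For $u\in[v_\delta,1]$, let $\psi_u,\phi_u$ be unit vectors in $\mathrm{span}\{|0\rangle,|1\rangle\}$ with overlap $1-u$. Put $p_u=\delta/s(u)\le1$. For a finite input alphabet $X\subset[v_\delta,1]$ define
$$\begin{aligned}\mathcal M(u)&=p_u|\psi_u\rangle\langle\psi_u|+(1-p_u)|2\rangle\langle2|,\\ \mathcal N(u)&=p_u|\phi_u\rangle\langle\phi_u|+(1-p_u)|2\rangle\langle2| .\end{aligned}\tag{8}$$
Each output pair has trace distance $\delta$. It is equivalent to a balanced pair with profile $p_u\min\{u,v\}$. This profile is nondecreasing, is at most $\min\{v,\delta g(v)\}$, and equals $\delta g(u)$ at $v=u$. For $u=v_\delta$ it equals $v$ on $[0,v_\delta]$.

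Let $X$ run through grids that contain $v_\delta$ and $1$ and whose mesh tends to zero. The maximum of the profiles then converges uniformly to $\min\{v,\delta g(v)\}$. Its least concave majorant $\Psi_*$ therefore converges uniformly to $\Psi_\delta$. Since $\Psi_*(v)\le v$, Theorem 3 and dominated convergence give $\overline T\to f(\delta)$.

For $\delta\ge1/\sqrt2$, the choice $X=\{v_\delta,1\}$ already gives $\Psi_*=\Psi_\delta$. ∎

*Proof of Corollary 1.* Let $\Psi$ be the minimum of the function $v$ and finitely many nondecreasing supporting lines of $\Psi_\delta$. Then $\Psi\in\mathfrak P$ and $\Psi\ge\Psi_\delta$. By dominated convergence, the lines can be chosen so that $\mathcal I[\Psi]\le f(\delta)+\varepsilon$. By Lemmas 2 and 3, a balanced pair with profile $\Psi$ majorizes every pair at distance at most $\delta$.

Conversely, a pair with this property is a program for all the channels (8). Its trace distance is thus at least $f(\delta)$. ∎

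### Proof of Theorem 5

*Part 1.* The upper bound follows from the tensor product program and subadditivity of the trace distance.

For the lower bound, fix $0<\eta<1$. Use the channels (8) with $X=\{\eta^2,\eta^4,\dots,\eta^{2m}\}$ and $\delta=s(\eta^{2m})$. The intervals $[\eta u,u/\eta]$, for $u\in X$, lie in $[0,1]$ and have disjoint interiors. Theorem 3 and the inequality $s(v)\le\sqrt{2v}$ give
$$\overline T\ge\sum_{u\in X}\frac\delta{\sqrt{2u}}\int_{\eta u}^{u/\eta}\frac{\min\{u,v\}}{(2v)^{3/2}}\,dv=m\delta\,(1-\sqrt\eta).$$
Since $\underline T=\delta$, the claim follows as $\eta\to0$.

*Part 2.* Fix $\delta=1/2$, and let $K=[v_\delta,v_*]$, an interval of length $L>0$. By the proof of Lemma 4, there is $\kappa>0$ such that the second derivative of $\Psi_\delta$ is at most $-\kappa$ inside $K$.

Suppose that a function $\Psi$ is affine on a subinterval $[a,a+l]$ of $K$, and put $h=\Psi-\Psi_\delta$. For $v\in[a,a+l/3]$,
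$$h(v)-2h(v+l/3)+h(v+2l/3)\ge\kappa l^2/9 .$$
Integrating over $v$ gives $\int_a^{a+l}|h|\ge\kappa l^3/54$. If $\Psi$ has at most $2d+1$ affine pieces, convexity of $l\mapsto l^3$ then yields
$$\int_K|\Psi-\Psi_\delta|\ge\varepsilon_d:=\frac{\kappa L^3}{54\,(2d+1)^2}. \tag{9}$$

Choose the channels (8) with a grid so fine that $\int_K|\Psi_\delta-\Psi_*|\le\varepsilon_d/2$. Let $(\rho,\sigma)$ be a program of dimension at most $d$. Lemma 1 replaces it by a flagged program with the same trace distance and at most $2d$ flags. Its profile $\Psi$ has at most $2d+1$ affine pieces, and $\Psi\ge\Psi_*$ as in the proof of Theorem 3. Using $s\le1$ and (9),
$$T(\rho,\sigma)-\overline T(\mathcal M,\mathcal N)=\mathcal I[\Psi-\Psi_*]\ge\int_K|\Psi-\Psi_*|\ge\frac{\varepsilon_d}2 .$$
Since $2d+1\le3d$, the claim holds with $c=\kappa L^3/972$. ∎
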